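\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Remark,style=remark]{remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wg}{\widehat{G}}

\title{A Short Proof of Acyclic Preference Recovery\\ via a Single Reference Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise judgments made by language models often contain cycles. Hu et al.\ remove these by adding up the preference graphs of several evaluators and passing to a maximum acyclic subgraph, and they prove that the result contains the true preference graph except with exponentially small probability. Their proof combines a structural lemma on maximum acyclic subgraphs with Hoeffding's and Bernstein's inequalities. We give a two-step proof that invokes none of the three. Comparing the optimum with one fixed topological order shows that recovery can fail only if some vote margin falls to a preset threshold. One explicit moment computation then bounds this event for every pair of candidates. The proof is self-contained, keeps the original hypotheses, and slightly improves both terms of the original bound.
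\end{abstract}

\section{Introduction}

When a large language model (LLM) compares responses two at a time, its verdicts need not fit any ranking. Preference Graph Ensemble and Denoising (PGED), due to \citet{hu2024}, pools the verdicts of $N$ evaluators into a weighted digraph and discards as little weight as possible to make it acyclic. Their main theorem supposes that the evaluators report noisy copies of a directed acyclic graph (DAG) $G=(V,A)$. Each true arc is reversed with probability $\frac12-\epsilon$, and each of the $U$ unconnected pairs acquires a randomly directed arc with probability $\delta_2$. The theorem says that the probability of losing any true arc is at most
\begin{equation}
\label{eq:original}
2|A|\exp\left(-\frac{N\epsilon^2}{2}\right)
+2U\exp\left(-\frac{N\epsilon^2}{6U^2\delta_2+2U\epsilon}\right).
\end{equation}

The difficulty comes from the unconnected pairs. Their votes can close cycles, so denoising may discard a true arc even when the majority is right on every true arc. The original proof handles this by first establishing a structural property of the optimum, and then controlling the two kinds of pairs with two different concentration theorems.

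We avoid studying the optimum. Before any votes are drawn, we extend $G$ to a total order. We then use only that the optimum weighs at least as much as this order and contains no two opposite arcs. This paper makes two contributions:
\begin{itemize}
\item We prove the recovery theorem from one weight comparison and one tail estimate. The only probabilistic inequalities used are Markov's inequality and the union bound.
\item The same proof halves both prefactors in \eqref{eq:original}, raises the first exponent from $N\epsilon^2/2$ to $2N\epsilon^2/3$, and replaces the sum in the second denominator by a maximum.
\end{itemize}

\section{Related Work}

\paragraph{Preference graph recovery.}
The only earlier proof of \eqref{eq:original} that we know is that of \citet[Theorem~1]{hu2024}. We retain two of its ideas: each unconnected pair is allowed an error of order $\epsilon/U$, and the final step is a union bound over pairs. When every pair has a true direction, it suffices that all pairwise majorities be correct. Guarantees of this kind were given by \citet{caragiannis2016} for the Mallows model, and by \citet[Theorem~1]{huang2026} for comparison graphs from LLM judges. That reasoning does not cover $U>0$, as Section~\ref{sec:case} illustrates.

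\paragraph{Score comparison and tail bounds.}
Comparing a candidate order with the true order on the pairs where they differ is standard in noisy sorting; see \citet[Lemma~8]{braverman2007}. \citet[Appendix~F.2]{wu2026} compare two feedback arc sets in a similar way. Our first step applies this device to an arbitrary linear extension of the true DAG. Our second step is the exponential moment method of Bernstein and \citet{chernoff1952}, which is particularly short for variables with three values. Neither technique is new. Our contribution is to arrange the argument so that one use of each proves the whole theorem.

\section{Ensemble, Denoising and Margins}

This section fixes notation (Section~\ref{sec:prelim}) and recalls the two operations that the theorem concerns (Sections~\ref{sec:ensemble} and~\ref{sec:denoise}).

\subsection{Preliminaries}
\label{sec:prelim}
Let $V$ be a finite set of candidates. An \emph{arc} is an ordered pair $a=(u,v)$ of distinct candidates, and $\bar a=(v,u)$ is its reverse. We identify a digraph on $V$ with its set of arcs. Every DAG has a \emph{topological order}, that is, a listing of $V$ in which all its arcs point forward.

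\subsection{Graph Ensemble}
\label{sec:ensemble}
Given digraphs $G_i=(V,A_i)$ for $i=1,\dots,N$, let $w(a)$ be the number of indices $i$ with $a\in A_i$. For a set $B$ of arcs, write $w(B)=\sum_{a\in B}w(a)$. The \emph{ensemble} $\wg$ consists of the arcs of positive weight. The \emph{vote} of evaluator $i$ on $a$ and the \emph{margin} of $a$ are
\[
X_i(a)=\mathbf 1[a\in A_i]-\mathbf 1[\bar a\in A_i],
\qquad
D(a)=\sum_{i=1}^N X_i(a)=w(a)-w(\bar a).
\]

\subsection{Graph Denoising}
\label{sec:denoise}
Denoising returns a \emph{maximum acyclic subgraph} (MAS) of $\wg$, meaning an acyclic subgraph of largest total weight. There may be several, and our statement covers all of them at once. Like the original theorem, it concerns the exact optimum rather than the greedy approximation used in the PGED experiments.

\section{Theoretical Analysis}
\label{sec:theory}

We work in the noise model of \citet{hu2024}. Fix a DAG $G=(V,A)$, and let $U=\binom{|V|}{2}-|A|$ count the pairs that it leaves unconnected. For $\delta_1,\delta_2\in[0,1]$, a random digraph on $V$ drawn from $\mathcal G(G,\delta_1,\delta_2)$ behaves as follows.
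\begin{enumerate}
\item[1)] For $a\in A$, it contains $a$ with probability $1-\delta_1$, and otherwise contains $\bar a$ instead.
\item[2)] For $a,\bar a\notin A$, it contains $a$ alone with probability $\delta_2/2$, contains $\bar a$ alone with probability $\delta_2/2$, and otherwise contains neither.
\end{enumerate}
No independence is assumed between different pairs within one graph.

\begin{restatable}{theorem}{recovery}
\label{thm:main}
Let $G_1,\dots,G_N$ be i.i.d.\ draws from $\mathcal G(G,\frac12-\epsilon,\delta_2)$, where $0<\epsilon\le\frac12$ and $0\le\delta_2\le1$. Put $K=\max\{6U^2\delta_2,\,2U\epsilon\}$. Then
\[
\Prob\bigl(\text{every MAS of $\wg$ contains $G$}\bigr)
\ \ge\ 1-|A|\exp\left(-\frac{2N\epsilon^2}{3}\right)-U\exp\left(-\frac{N\epsilon^2}{K}\right),
\]
where the last term is absent if $U=0$.
\end{restatable}

Appendix~\ref{sec:proof} contains the complete proof. The condition $\epsilon\le\frac12$ only says that $\delta_1\ge0$. Since $\frac23>\frac12$ and $K\le 6U^2\delta_2+2U\epsilon$, Theorem~\ref{thm:main} implies the original bound \eqref{eq:original} term by term, for all values of the parameters.

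\paragraph{Comparison with the original proof.}
Table~\ref{tab:compare} lists what has been removed. Three observations make this possible. First, an upper bound on the weight of the optimum is enough, so we never need to show that it orients every pair. Second, the reference order is fixed in advance, so each pair has only one harmful direction. Third, a true arc has expected margin $2\epsilon$ per vote, and we divide this unevenly: $4\epsilon/3$ absorbs its own fluctuation and $2\epsilon/3$ absorbs that of the unconnected pairs. With this split, one crude quadratic bound on $\cosh$ serves both kinds of pairs. With the original even split, the same bound would give only $3N\epsilon^2/8$ in the first exponent, which falls short of \eqref{eq:original}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.54\linewidth}p{0.40\linewidth}@{}}
\toprule
\textbf{Original proof} & \textbf{This proof}\\
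\midrule
A lemma, proved by joining paths, that a MAS keeps exactly one of two opposite arcs & Not needed\\
\addlinespace
Zero-weight arcs added to $\wg$ so that the lemma applies to every pair & Not needed\\
\addlinespace
Two families of two-sided deviation events, and an argument that removing arcs differently cannot gain weight & One comparison \eqref{eq:compare}, giving one lower-tail event per pair\\
\addlinespace
Hoeffding's inequality for true arcs and Bernstein's inequality for unconnected pairs, both quoted & One estimate \eqref{eq:tail} for all pairs, derived in full\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Case Study}
\label{sec:case}

A three-vertex example shows the failure that the proof has to detect. Write $xy$ for the arc $(x,y)$, and take $A=\{xy,yz\}$, so that $U=1$. Let $N=3$ and $\epsilon=1/3$. Suppose that each true arc wins by two votes to one, and that the only vote on the unconnected pair is for $zx$.

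The majority is right on both true arcs. Nevertheless, the orders $(x,y,z)$, $(y,z,x)$ and $(z,x,y)$ each keep weight $4$, and the other three keep weight $3$. Hence $\{yz,yx,zx\}$ is a MAS that omits $xy$. It disagrees with the reference order $(x,y,z)$ on $xy$ and $xz$, whose margins $1$ and $-1$ cancel. Our proof charges this failure to $xz$, whose margin is below $-2N\epsilon/(3U)=-2/3$.

This outcome meets both deviation conditions of the original proof with equality. That proof therefore needs a strict inequality to cover tied optima, a change that does not affect its bound. Ties need no separate treatment in ours.

\section{Conclusion}

The recovery guarantee for PGED follows from comparing the denoised graph with a single linear extension of the truth and estimating one lower tail. This removes the structural lemma and both quoted concentration theorems from the original argument, and gives a slightly stronger bound under the same hypotheses.

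\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\recovery*

\begin{proof}
Fix a topological order of $G$, and let $T$ be the set of all $\binom{|V|}{2}$ forward arcs. It consists of $A$ and $U$ further arcs. Set $t_a=2\epsilon/3$ for $a\in A$, and $t_a=-2\epsilon/(3U)$ for $a\in T\setminus A$.

\medskip\noindent
\emph{Step 1: failure forces $D(a)\le Nt_a$ for some $a\in T$.}
Let $H$ be a MAS that omits an arc of $A$, and put $S=T\setminus H$. Then
\begin{equation}
\label{eq:compare}
w(T)\ \le\ w(H)\ \le\ w(T\setminus S)+\sum_{a\in S}w(\bar a)\ =\ w(T)-\sum_{a\in S}D(a).
\end{equation}
The first inequality holds because $T\cap\wg$ is acyclic and has weight $w(T)$, and the second because $H$ contains no two opposite arcs. The set $S$ has at least one arc in $A$ and at most $U$ arcs outside $A$. Therefore $\sum_{a\in S}D(a)\le0\le\sum_{a\in S}Nt_a$, and some $a\in S$ has $D(a)\le Nt_a$.

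\medskip\noindent
\emph{Step 2: each such event is unlikely.}
For $0<\lambda\le\frac32$ we have $\sinh\lambda\ge\lambda$ and $\cosh\lambda-1\le\frac23\lambda^2$. The latter holds because the power series of $(\cosh\lambda-1)/\lambda^2$ has nonnegative coefficients and $\cosh\frac32<\frac52$. Fix $a\in T$. Its votes are i.i.d.\ in $\{-1,0,1\}$, with some mean $\mu\ge0$ and some probability $p$ of being nonzero. Hence
\[
\E\,e^{-\lambda X_i(a)}=1-\mu\sinh\lambda+p(\cosh\lambda-1)\le\exp\left(-\mu\lambda+\tfrac23p\lambda^2\right),
\]
and Markov's inequality applied to $e^{-\lambda D(a)}$ gives
\begin{equation}
\label{eq:tail}
\Prob\bigl(D(a)\le Nt_a\bigr)\le\exp\left(N\left[\lambda(t_a-\mu)+\tfrac23p\lambda^2\right]\right).
\end{equation}
\begin{itemize}
\item If $a\in A$, then $\mu=2\epsilon$ and $p=1$. At $\lambda=\epsilon$, the bracket equals $-\frac43\epsilon^2+\frac23\epsilon^2=-\frac23\epsilon^2$.
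\item If $a\in T\setminus A$, then $\mu=0$ and $p=\delta_2$. At $\lambda=3U\epsilon/K\le\frac32$, the bracket equals $-2\epsilon^2/K+6U^2\delta_2\epsilon^2/K^2\le-\epsilon^2/K$.
\end{itemize}
Summing \eqref{eq:tail} over $a\in T$ proves the theorem.
\end{proof}

\begin{remark}[Independent pairs]
If $U\ge1$ and votes on different pairs are also mutually independent, the last term of Theorem~\ref{thm:main} may be replaced by $2^U\exp(-UN\epsilon^2/K)$, whose exponent is $U$ times larger. Indeed, suppose that recovery fails although $D(a)>Nt_a$ for all $a\in A$. By \eqref{eq:compare}, the set $F=S\setminus A$ satisfies $\sum_{a\in F}D(a)\le-2N\epsilon/3$. For each of the $2^U$ fixed sets $F\subseteq T\setminus A$, multiplying the moment bounds of Step~2 at $\lambda=3U\epsilon/K$ shows that this has probability at most
\[
\exp\left(N\left[-\tfrac23\lambda\epsilon+\tfrac23U\delta_2\lambda^2\right]\right)\le\exp\left(-UN\epsilon^2/K\right).
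\]
\end{remark}

\end{document}
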